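# A Short Proof of the Regret Bounds for Online Decentralized ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract** Xu, Ling and Ribeiro showed that their online decentralized alternating direction method of multipliers has global regret $O(\sqrt T)$ for convex costs and $O(\log T)$ for strongly convex costs. We obtain both theorems, with the same parameters and constants, from one short lemma. Each iterate minimizes a function that already contains the potential needed for the analysis. Comparing the values of this function at the iterate and at a consensus point gives an inequality that telescopes. The proof is self-contained and needs the subgradient bound only at the iterates.

**Keywords** Decentralized optimization · Online learning · ADMM · Global regret

**Mathematics Subject Classification** 90C25 · 68W27

## 1 Introduction

Let $n$ agents, linked by a connected network, learn a common vector $\tilde x\in\mathbb R^p$ from a stream of convex costs. In round $k$, agent $i$ commits to an estimate $x_k^i$ and is then shown its own cost $f_k^i:\mathbb R^p\to\mathbb R$. It forms its next estimate using this cost and the estimates of its neighbors. The benchmark after $T$ rounds is

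$$\tilde x^*\in\operatorname*{argmin}_{\tilde x}\sum_{k=1}^T\sum_{i=1}^n f_k^i(\tilde x). \tag{1.1}$$

Charging each cost at its owner's estimate gives the nominal regret, which does not penalize disagreement. The global regret charges all the costs at the estimates of a single, worst agent:

$$\mathcal R_{\mathrm G}=\max_j\sum_{k=1}^T\sum_{i=1}^n\left(f_k^i(x_k^j)-f_k^i(\tilde x^*)\right). \tag{1.2}$$

For one agent, online gradient descent has regret $O(\sqrt T)$ for convex costs [1] and $O(\log T)$ for strongly convex costs [2]. Distributed subgradient steps attain the same orders over a network [3], and so does the centralized online alternating direction method of multipliers (ADMM) [4]. Distributed online versions of ADMM are studied in [5–7]. Our subject is the algorithm oDM of Xu, Ling and Ribeiro [5] and the explicit bounds on $\mathcal R_{\mathrm G}$ in their Theorems 4.6 and 4.7.

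The only proof of these bounds that we know is the original one. Four lemmas first reduce the global regret to the nominal regret and an accumulated ADMM residual. Following [4], a subgradient inequality is then expanded by three inner-product identities, one for each block of variables. The strongly convex case requires a further summation argument, in which an auxiliary constant divides the curvature between two blocks.

Our proof dispenses with these steps. We write the oDM update as the minimization of one function $\Phi_k$ (see Sect. 3). At the benchmark, $\Phi_k$ equals the benchmark's cost plus the current potential. At the new iterate, $\Phi_k$ and the gap due to its curvature together cover the iterate's cost, the next potential, the squared step length and the squared disagreement. The last two quantities are what a Lipschitz estimate of (1.2) needs. One lemma results, and both theorems follow by substituting the parameters (see Sect. 4).

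The ingredients have precedents. The elimination of the arc variables is standard [5, 8]. The resulting iteration is a proximal method of multipliers [9], whose form with the unoriented Laplacian appears in Hong [10]. Running sums of iterates serve as dual variables in Makhdoumi and Ozdaglar [11]. Comparing a strongly convex subproblem at its minimizer and at the benchmark is a classical device [12], which Yu and Neely [13] combine with a separate estimate of the multiplier drift. The shortest-path bound and the use of Young's inequality come from [5]. For fixed costs and parameters, our inequality (7.3) is a version of the known descent inequalities [4, Lemma 2] and [11, Proposition 2], which are proved there by expanding optimality conditions. Our contribution is to obtain this inequality from a single comparison, for varying costs and parameters, in a form that bounds the global regret directly.

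## 2 Problem Statement

The network is connected and has diameter $\sigma$. Each link $\{i,j\}$ gives two arcs $(i,j)$ and $(j,i)$, and $\mathcal A$ is the set of all $m$ arcs. Agent $i$ has neighbor set $\mathcal N_i$. For $x=[x^1;\dots;x^n]\in\mathbb R^{np}$, put $f_k(x)=\sum_i f_k^i(x^i)$. The oriented and unoriented Laplacians are defined by

$$(L_{\mathrm o}x)^i=\sum_{j\in\mathcal N_i}(x^i-x^j),\qquad (L_{\mathrm u}x)^i=\sum_{j\in\mathcal N_i}(x^i+x^j).$$

Their sum is $2D$, where $D$ is the diagonal degree matrix. With the notation $\|x\|_M^2=\langle x,Mx\rangle$,

$$\|x\|_{L_{\mathrm o}}^2=\sum_{\text{links }\{i,j\}}\|x^i-x^j\|^2,\qquad \|x\|_{L_{\mathrm u}}^2=\sum_{\text{links }\{i,j\}}\|x^i+x^j\|^2. \tag{2.1}$$

Both matrices are therefore positive semidefinite. Let $\Gamma_{\mathrm u}$ be the largest eigenvalue of $L_{\mathrm u}$.

Given positive parameters $\eta_k$, round $k$ of oDM is one ADMM pass on the problem

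$$\min_{x,z}\ f_k(x)+\frac{\eta_{k+1}}2\|x-x_k\|^2\quad\text{s.t. } x^i=z^{ij},\ x^j=z^{ij}\ \text{ for all }(i,j)\in\mathcal A. \tag{2.2}$$

## 3 Algorithm Development

Let $\lambda^{ij}=(\beta^{ij},\gamma^{ij})$ be the multipliers of the two constraints on arc $(i,j)$. With positive penalties $\rho_k$, the augmented Lagrangian of (2.2) is

$$\begin{aligned}
L_{k+1}(x,z,\lambda)={}&f_k(x)+\frac{\eta_{k+1}}2\|x-x_k\|^2+\sum_{(i,j)\in\mathcal A}\Big[\langle\beta^{ij},x^i-z^{ij}\rangle+\langle\gamma^{ij},x^j-z^{ij}\rangle\\
&+\frac{\rho_{k+1}}2\left(\|x^i-z^{ij}\|^2+\|x^j-z^{ij}\|^2\right)\Big].
\end{aligned}\tag{3.1}$$

Starting from $x_1=0$, $z_1=0$ and $\lambda_1=0$, oDM computes

$$x_{k+1}=\operatorname*{argmin}_x L_{k+1}(x,z_k,\lambda_k), \tag{3.2}$$

$$z_{k+1}=\operatorname*{argmin}_z L_{k+1}(x_{k+1},z,\lambda_k), \tag{3.3}$$

$$\lambda_{k+1}^{ij}=\lambda_k^{ij}+\rho_{k+1}\left(x_{k+1}^i-z_{k+1}^{ij},\ x_{k+1}^j-z_{k+1}^{ij}\right). \tag{3.4}$$

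These are the iterations (3.2)–(3.4) of [5]. To express them through $x$ alone, set

$$s_k=\sum_{t=1}^k\rho_tx_t,\qquad H_k=\eta_kI+\rho_kL_{\mathrm u}.$$

**Proposition 3.1** *The iterate $x_{k+1}$ generated by (3.2)–(3.4) is the minimizer of*

$$\Phi_k(x)=f_k(x)+\frac12\|x-x_k\|_{H_{k+1}}^2+\frac1{2\rho_{k+1}}\|s_k+\rho_{k+1}x\|_{L_{\mathrm o}}^2. \tag{3.5}$$

*Proof* See Appendix 1.

With $\alpha_k=L_{\mathrm o}s_k$, the optimality condition of (3.5) reads

$$0\in\partial f_k(x_{k+1})+\alpha_k+2\rho_{k+1}Dx_{k+1}-\rho_{k+1}L_{\mathrm u}x_k+\eta_{k+1}(x_{k+1}-x_k),$$

and $\alpha_{k+1}=\alpha_k+\rho_{k+1}L_{\mathrm o}x_{k+1}$. This is the agent-level implementation in [5, Algorithm 1], so our results cover that form as well.

## 4 Regret Bounds

We first bound $\mathcal R_{\mathrm G}$ for a general choice of parameters (see Sect. 4.1), and then specialize to the two choices made in [5] (see Sect. 4.2). As there, we assume that $\tilde x^*$ exists, and we let $x^*$ be the stack of $n$ copies of it. A function $h$ is called $\mu$-strongly convex if $h-\frac\mu2\|\cdot\|^2$ is convex. The value $\mu=0$ is allowed in Sect. 4.1.

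**Assumption 4.1** (Bounded Subgradients at the Iterates) There is a constant $L_{\mathrm f}>0$ such that, for all agents $i,j$ and all $k\leqslant T$, the function $f_k^i$ has a subgradient of norm at most $L_{\mathrm f}$ at $x_k^j$.

This is implied by Assumption 4.1 of [5], which bounds the subgradients without restricting the point. The weaker form matters for Theorem 4.4, because no strongly convex function has bounded subgradients on all of $\mathbb R^p$.

### 4.1 Supporting Lemma

**Lemma 4.2** *Let the costs $f_k^i$ be $\mu$-strongly convex with $\mu\geqslant0$, and let Assumption 4.1 hold. Suppose that for all $k$*

$$\rho_k\leqslant\rho_{k+1},\qquad(\eta_{k+1}-\eta_k)+\Gamma_{\mathrm u}(\rho_{k+1}-\rho_k)\leqslant\mu. \tag{4.1}$$

*Then the iterates of (3.2)–(3.4) satisfy*

$$\mathcal R_{\mathrm G}\leqslant\left(m\rho_2+\frac{n\eta_2}2\right)\|\tilde x^*\|^2+\frac{L_{\mathrm f}^2}2\sum_{k=1}^T\left(\frac n{\eta_{k+1}}+\frac{n^2\sigma}{\rho_k}\right). \tag{4.2}$$

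*Proof* See Appendix 2.

### 4.2 Bounds of the Global Regret $\mathcal R_{\mathrm G}$

Constant parameters give Theorem 4.6 of [5].

**Theorem 4.3** *Let the costs $f_k^i$ be convex, let Assumption 4.1 hold, and let $D_{\tilde x}>0$ satisfy $\|\tilde x^*\|\leqslant D_{\tilde x}$. For any $c_1>0$, oDM with $\rho_k=c_1n\sqrt T$ and $\eta_k=(L_{\mathrm f}/D_{\tilde x})\sqrt T$ satisfies*

$$\mathcal R_{\mathrm G}\leqslant\left(c_1nmD_{\tilde x}^2+nL_{\mathrm f}D_{\tilde x}+\frac{n\sigma L_{\mathrm f}^2}{2c_1}\right)\sqrt T. \tag{4.3}$$

*Proof* See Appendix 3.

*Remark* The diameter enters the proof only through the estimate $\sum_i\|x^j-x^i\|\leqslant\sqrt\kappa\,\|x\|_{L_{\mathrm o}}$ with $\kappa=n^2\sigma$. Any $\kappa$ for which this holds for all $x$ and $j$ may replace $n^2\sigma$ in (4.2). On the complete graph, the Cauchy–Schwarz inequality allows $\kappa=n-1$. Keeping $\eta_k$ as above and taking $\rho_k=(L_{\mathrm f}/D_{\tilde x})\sqrt{T/(2n)}$ then gives

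$$\mathcal R_{\mathrm G}\leqslant\left(n+(n-1)\sqrt{2n}\right)L_{\mathrm f}D_{\tilde x}\sqrt T.$$

The coefficient has order $n^{3/2}$, whereas the best choice of $c_1$ in (4.3) gives order $n^2$.

Linearly growing parameters give Theorem 4.7 of [5]. As in Appendix 7 of that paper, $D_x$ is a bound on the norm of the stacked vector $x^*$. The choice of $\rho_k$ presupposes $\Gamma_{\mathrm u}>0$, that is, $n\geqslant2$.

**Theorem 4.4** *Let the costs $f_k^i$ be $\mu$-strongly convex with $\mu>0$, let Assumption 4.1 hold, and let $\|x^*\|\leqslant D_x$. Then oDM with $\rho_k=\mu k/(2\Gamma_{\mathrm u})$ and $\eta_k=\mu k/2$ satisfies*

$$\mathcal R_{\mathrm G}\leqslant\frac{2m+\Gamma_{\mathrm u}n}{2\Gamma_{\mathrm u}n}\,\mu D_x^2+\left(\frac{nL_{\mathrm f}^2}\mu+\frac{\Gamma_{\mathrm u}n^2\sigma L_{\mathrm f}^2}\mu\right)(\log T+1). \tag{4.4}$$

*Proof* See Appendix 4.

*Remark* The proofs are unchanged if the indicator function of a closed convex set $K\ni0$ is added to every $f_k^i$. The estimates and the benchmark then lie in $K$. A subgradient bound for the original costs on $K$ implies Assumption 4.1, and for bounded $K$ such a bound is compatible with strong convexity.

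## 5 Conclusion

Both global regret bounds for oDM follow from the growth of the subproblem (3.5) away from its minimizer, together with one Lipschitz estimate. The nominal regret and the ADMM residuals need no separate analysis. The convex and strongly convex cases differ only in how fast (4.1) lets the parameters increase.

## Appendix 1: Proof of Proposition 3.1

*Proof* We claim that on every arc

$$z_k^{ij}=\tfrac12(x_k^i+x_k^j),\qquad\beta_k^{ij}=-\gamma_k^{ij}=\tfrac12(s_k^i-s_k^j). \tag{6.1}$$

For $k=1$ all these vectors vanish. If (6.1) holds at $k$, then $z^{ij}$ cancels from the two multiplier terms of (3.1). Hence (3.3) returns the midpoint of $x_{k+1}^i$ and $x_{k+1}^j$. Step (3.4) then adds $\frac12\rho_{k+1}(x_{k+1}^i-x_{k+1}^j)$ to $\beta_k^{ij}$ and subtracts it from $\gamma_k^{ij}$. This proves (6.1) at $k+1$.

By (6.1) and the parallelogram law, arc $(i,j)$ contributes

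$$\frac12\langle s_k^i-s_k^j,x^i-x^j\rangle+\frac{\rho_{k+1}}4\|x^i-x^j\|^2+\frac{\rho_{k+1}}4\left\|(x^i-x_k^i)+(x^j-x_k^j)\right\|^2$$

to $L_{k+1}(x,z_k,\lambda_k)$. Each link carries two arcs, so by (2.1) these contributions add up to

$$\langle s_k,L_{\mathrm o}x\rangle+\frac{\rho_{k+1}}2\|x\|_{L_{\mathrm o}}^2+\frac{\rho_{k+1}}2\|x-x_k\|_{L_{\mathrm u}}^2.$$

Thus $L_{k+1}(x,z_k,\lambda_k)$ differs from $\Phi_k(x)$ only by the constant $\|s_k\|_{L_{\mathrm o}}^2/(2\rho_{k+1})$. ∎

## Appendix 2: Proof of Lemma 4.2

*Proof* If $h-\frac12\|\cdot\|_M^2$ is convex and $y$ minimizes $h$, then

$$h(y)+\tfrac12\|y-v\|_M^2\leqslant h(v)\quad\text{for all }v. \tag{7.1}$$

Indeed, $h(y)\leqslant h((1-t)y+tv)\leqslant(1-t)h(y)+th(v)-\frac12t(1-t)\|y-v\|_M^2$ for $0<t<1$. Subtract $h(y)$, divide by $t$, and let $t\to0$.

Since $L_{\mathrm o}x^*=0$, we have $\Phi_k(x^*)=f_k(x^*)+V_k$, where

$$V_k=\frac12\|x_k-x^*\|_{H_{k+1}}^2+\frac1{2\rho_{k+1}}\|s_k\|_{L_{\mathrm o}}^2.$$

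Apply (7.1) with $h=\Phi_k$, $y=x_{k+1}$, $v=x^*$ and $M=\mu I+H_{k+1}+\rho_{k+1}L_{\mathrm o}$. Using $L_{\mathrm o}x^*=0$ again, we get

$$\begin{aligned}
&f_k(x_{k+1})+\frac12\|x_{k+1}-x_k\|_{H_{k+1}}^2+\frac{\rho_{k+1}}2\|x_{k+1}\|_{L_{\mathrm o}}^2\\
&\qquad+\left[\frac12\|x_{k+1}-x^*\|_{H_{k+1}+\mu I}^2+\frac1{2\rho_{k+1}}\|s_{k+1}\|_{L_{\mathrm o}}^2\right]\leqslant f_k(x^*)+V_k.
\end{aligned}\tag{7.2}$$

Condition (4.1) gives $H_{k+2}\preceq H_{k+1}+\mu I$ and $\rho_{k+2}\geqslant\rho_{k+1}$, so the bracket is at least $V_{k+1}$. As $H_{k+1}\succeq\eta_{k+1}I$, it follows that

$$f_k(x_{k+1})-f_k(x^*)\leqslant V_k-V_{k+1}-\frac{\eta_{k+1}}2\|x_{k+1}-x_k\|^2-\frac{\rho_{k+1}}2\|x_{k+1}\|_{L_{\mathrm o}}^2. \tag{7.3}$$

Now fix an agent $j$. A shortest path from $j$ to $i$ consists of at most $\sigma$ distinct links. Hence $\|x_k^j-x_k^i\|\leqslant\sqrt\sigma\,\|x_k\|_{L_{\mathrm o}}$ by (2.1) and the Cauchy–Schwarz inequality. Assumption 4.1 gives $f_k^i(x_k^j)-f_k^i(x_{k+1}^i)\leqslant L_{\mathrm f}\|x_k^j-x_{k+1}^i\|$. Therefore

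$$\begin{aligned}
\sum_{i=1}^nf_k^i(x_k^j)-f_k(x_{k+1})&\leqslant L_{\mathrm f}\sum_{i=1}^n\left(\|x_k^j-x_k^i\|+\|x_k^i-x_{k+1}^i\|\right)\\
&\leqslant n\sqrt\sigma L_{\mathrm f}\|x_k\|_{L_{\mathrm o}}+\sqrt nL_{\mathrm f}\|x_{k+1}-x_k\|\\
&\leqslant\frac{\rho_k}2\|x_k\|_{L_{\mathrm o}}^2+\frac{\eta_{k+1}}2\|x_{k+1}-x_k\|^2+\frac{L_{\mathrm f}^2}2\left(\frac{n^2\sigma}{\rho_k}+\frac n{\eta_{k+1}}\right),
\end{aligned}\tag{7.4}$$

where the last step is Young's inequality.

Add (7.3) and (7.4), and sum over $k=1,\dots,T$. The squared step lengths cancel, and the nonnegative quantity $V_k+\frac{\rho_k}2\|x_k\|_{L_{\mathrm o}}^2$ telescopes. Since $x_1=s_1=0$ and there are $m/2$ links, its initial value is

$$\frac12\|x^*\|_{H_2}^2=\left(m\rho_2+\frac{n\eta_2}2\right)\|\tilde x^*\|^2.$$

Taking the maximum over $j$ proves (4.2). ∎

## Appendix 3: Proof of Theorem 4.3

*Proof* Constant parameters satisfy (4.1) with $\mu=0$. The first term of (4.2) is at most $\left(c_1nmD_{\tilde x}^2+\frac12nL_{\mathrm f}D_{\tilde x}\right)\sqrt T$. The second equals $\left(\frac12nL_{\mathrm f}D_{\tilde x}+n\sigma L_{\mathrm f}^2/(2c_1)\right)\sqrt T$. Their sum is the bound in (4.3). ∎

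## Appendix 4: Proof of Theorem 4.4

*Proof* Here $\rho_k$ increases and $\eta_{k+1}-\eta_k=\Gamma_{\mathrm u}(\rho_{k+1}-\rho_k)=\mu/2$, so (4.1) holds. Substituting $\rho_2=\mu/\Gamma_{\mathrm u}$, $\eta_2=\mu$ and $\|\tilde x^*\|^2\leqslant D_x^2/n$ into (4.2) yields

$$\mathcal R_{\mathrm G}\leqslant\frac{2m+\Gamma_{\mathrm u}n}{2\Gamma_{\mathrm u}n}\,\mu D_x^2+\sum_{k=1}^T\left(\frac{nL_{\mathrm f}^2}{\mu(k+1)}+\frac{\Gamma_{\mathrm u}n^2\sigma L_{\mathrm f}^2}{\mu k}\right).$$

Since $\sum_{k=1}^T1/k\leqslant\log T+1$, this implies (4.4). ∎
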